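# Class Prior Estimation with Biased Positives and Unknown Overlapping Kernels: Minimax Rates from Repeated Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Under mixing bias, the labeled and the true positives are mixtures of the same kernels with different weights. The original identifiability theory for this model requires known kernels with disjoint supports. We remove both requirements for examples that have several views, conditionally independent given the kernel. For two repeated measurements, we give a variational upper bound on the class prior and characterize when it is exact. We then determine the minimax error for every number of repeated measurements. The setting is as follows: $n$ labeled positives are each measured twice, there are at least $n$ unlabeled examples, no kernel is under-represented by more than a factor $\Gamma$, and an unknown $\ell_1$-bounded combination of $D$ bounded features has conditional mean equal to the class. Let $\varepsilon=\min\{1,\Gamma\sqrt{\log D/n}\}$. For worst-case features, and with $\Gamma$ and the $\ell_1$ bound above absolute constants, the minimax error for the prior has order $1$, $\varepsilon^{1/2}$ and $\varepsilon$ when unlabeled examples are measured once, twice and at least three times. For the feature moments of the unbiased positive class, it has order $\varepsilon^{1/4}$, $\varepsilon^{1/2}$ and $\varepsilon$ with two, three and at least four measurements. Convex programs attain these rates, with no dependence on the number of kernels or on the separation between kernels of the same class.

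## Introduction

In positive-unlabeled learning, a sample of positives is compared with a sample from the whole population. The fraction of positives in that population, the class prior, is needed to calibrate a classifier and to measure its accuracy. Its estimation is well understood when the labeled positives are representative (Blanchard, Lee, and Scott 2010; Scott 2015; Jain et al. 2016).

Labeled positives are often unrepresentative, because some kinds of positives are easier to discover than others. Jain et al. (2020) modeled this by *mixing bias*: the positive class is a mixture of kernels, and labeling changes their weights. They proved identifiability when the kernels are known, have disjoint supports and satisfy an irreducibility condition. Their algorithm replaces the known kernels by k-means clusters, with no guarantee that the clusters fit the model. They left open how to find a suitable partition and how to estimate the unbiased class distributions in practice.

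Other work on biased positives also uses clustering (Kumar and Lambert 2023), or restricts the labeling propensity or the density ratios (Bekker, Robberechts, and Davis 2019; Gerych et al. 2022; Liu et al. 2025). Overlapping kernels can be handled when a separate sample from each is available (Sanderson and Scott 2014; Garg, Balakrishnan, and Lipton 2022). Hirose, Narahara, and Kanamori (2026) estimate priors from conditional independence, but their two samples share the same class-conditional distributions. Kanamori, Hirose, and Yamamoto (2026) recover several components from at least as many observed mixtures.

We study a single biased sample whose kernels are unknown, may overlap and may form a continuum. The price is an assumption that Jain et al. (2020) do not make: each example has several views that are independent given its kernel. Replicates of an assay and words drawn from a document are standard examples.

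Such views have long been used to identify latent structure (Allman, Matias, and Rhodes 2009; Hu and Schennach 2008; Ritchie, Vandermeulen, and Scott 2020) and to correct latent shift (Alabdulmohsin et al. 2023). For linearly independent kernels, the prior can be identified by the eigendecomposition argument of Hu (2008), with sample membership as a third variable. We do not count that case of identification as new. However, guarantees based on recovering the kernels depend on their number and on their smallest singular value (Anandkumar et al. 2014). Without separation, even a one-parameter mixture with $K$ components has minimax rate $n^{-1/(4K-2)}$ (Heinrich and Kahn 2018).

Our main result is that bias correction avoids this dependence, and that its rate is set by the number of views. Table 1 gives matching upper and lower bounds for the prior $\alpha$ and for the vector $\theta$ of feature moments of the unbiased positive class. An anchor means that the combination of features which reproduces the class is nonnegative.

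| Views per unlabeled example | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| Prior $\alpha$ | $1$ | $\varepsilon^{1/2}$ | $\varepsilon$ | $\varepsilon$ |
| Prior $\alpha$, with an anchor | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ | $\varepsilon$ | $\varepsilon$ |
| Moments $\theta$, in sup norm | $1$ | $\varepsilon^{1/4}$ | $\varepsilon^{1/2}$ | $\varepsilon$ |

*Table 1: Order of the minimax error for replicated views and worst-case features, with $\varepsilon=\min\{1,\Gamma\sqrt{\log D/n}\}$. Labeled examples have at least two views. The precise conditions are in Theorem 3.*

The Background section recalls the theory for known kernels. The Theoretical Framework section gives the model and its identifiability. The Estimation Algorithm section proves the upper bounds, most of which extend to differently distributed views under a matching condition. The Lower Bounds section completes Table 1, and the final section discusses what remains open.

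## Background

Let $f_1$ and $f_0$ be the distributions of positives and negatives. Unlabeled examples come from
$$f=\alpha f_1+(1-\alpha)f_0,\qquad \alpha\in(0,1).$$
When $f_1$ is observed, the largest prior compatible with the data is
$$a_f^{f_1}=\inf\{\mathbb E_f\, g:\ g\ge0,\ \mathbb E_{f_1}g=1\}.\tag{1}$$
It equals $\alpha$ exactly when $f_0$ is irreducible, that is, when $f_0$ contains no positive multiple of $f_1$ (Blanchard, Lee, and Scott 2010).

### Estimation Procedures

In the model of Jain et al. (2020), $f_1=\sum_i\gamma_i\phi_i$, while labeled positives come from $f_1'=\sum_ir_i\phi_i$. Their procedure estimates (1) in each cell of a partition that separates the kernels, and then averages the results.

Suppose that the support of each $\phi_i$ contains an anchor set $A_i$, with $\phi_i(A_i)>0=f_0(A_i)$. The population value of their procedure is then $\mathbb E_f\,g$ for
$$g=\sum_i \mathbb 1_{A_i}/\phi_i(A_i).\tag{2}$$
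This function has mean one under every positive kernel and mean zero on negatives, so reweighting the kernels cannot affect it. We search for such a function directly, without a partition. Its role is similar to that of a bridge function in proximal causal inference (Miao, Geng, and Tchetgen Tchetgen 2018).

## Theoretical Framework

Each example has a hidden kernel index $Z$ in an arbitrary measurable space, and a class $Y=y(Z)\in\{0,1\}$. Let $\mu_1$ and $\mu'$ be probability measures on $\{y=1\}$, and let $\mu_0$ be one on $\{y=0\}$. We set $\mu=\alpha\mu_1+(1-\alpha)\mu_0$ and
$$f_1=\int\phi_z\,d\mu_1,\qquad f_0=\int\phi_z\,d\mu_0,\qquad f_1'=\int\phi_z\,d\mu'.$$
The index space, the kernels and the three measures are all unknown.

### Assumptions for Identifiability

The **mixing bias** assumption is $\mu_1\ll\mu'$. It says that no part of the positive class is entirely excluded from labeling.

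The **conditional independence** assumption is that the views $X_1,X_2,\dots$ are independent given $Z$, so that $\phi_z=\phi_{z,1}\otimes\phi_{z,2}\otimes\cdots$. The views are **replicated** if all factors of $\phi_z$ are equal. Labeled examples show their first $a$ views and unlabeled examples their first $b$. By a *model* we always mean one that satisfies mixing bias and conditional independence.

For replicated views and bounded measurable $g$, write $\bar g(z)=\int g\,d\phi_{z,1}$. The **affine irreducibility** assumption is that
$$y\ \text{ lies in the closure of }\ \{\bar g:\ g\text{ bounded}\}\ \text{ in } L^2(\mu+\mu').\tag{3}$$

With finitely many kernels, (3) says that $y$ is orthogonal to every linear relation among the one-view kernels. Equivalently, the affine hulls of the positive and the negative kernels are disjoint.

Condition (3) holds whenever (2) is available. It also holds if no nonzero signed measure mixes the one-view kernels to zero, because then only the zero function is orthogonal to every $\bar g$. This covers linearly independent kernels. It also covers views of the form $Z$ plus independent noise, where the noise law is unknown and has a nonvanishing characteristic function.

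### Identifiability

For $a=b=2$, define
$$J_\lambda(g)=\mathbb E_f[g(X_1)g(X_2)]+\lambda\,\mathbb E_{f_1'}[(1-g(X_1))(1-g(X_2))],$$
$$\alpha^*=\sup_{\lambda>0}\ \inf_{g\text{ bounded}}J_\lambda(g).\tag{4}$$
This quantity depends only on the observable pair $(f,f_1')$. The construction follows the description of a shorted operator as a limit of parallel sums (Anderson and Trapp 1975). Let $\mathcal A(f,f_1')$ be the set of priors of all replicated models that generate $(f,f_1')$.

**Theorem 1.** *Consider a replicated model with $a=b=2$.*

1. *We have $\alpha\le\alpha^*$, with equality if and only if the model is affinely irreducible.*
2. *If it is affinely irreducible, then $\mathcal A(f,f_1')=(0,\alpha]$. All affinely irreducible replicated models that generate $(f,f_1')$ have the same prior and the same one-view marginals of $f_1$ and $f_0$.*
3. *Suppose there are finitely many kernels, each of positive $\mu$-mass, whose densities are bounded by constant multiples of one another. If the model is not affinely irreducible, then $\alpha$ is an interior point of $\mathcal A(f,f_1')$.*

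*Proof.*

- **Statement 1.** Conditional independence gives
$$J_\lambda(g)=\int\bar g^2d\mu+\lambda\int(1-\bar g)^2d\mu'.$$
Taking $g=1$ shows that $\alpha^*\le1$. Choose $g_j$ with $J_j(g_j)\le\inf_gJ_j(g)+1/j$. Then $\bar g_j\to1$ in $L^2(\mu')$, and hence in $\mu_1$-probability. Fatou's lemma gives $\liminf\int\bar g_j^2d\mu_1\ge1$, so
$$\alpha^*\ge\limsup_j\int\bar g_j^2d\mu\ge\alpha+(1-\alpha)\limsup_j\int\bar g_j^2d\mu_0\ge\alpha.$$
If $\alpha^*=\alpha$, then $\int\bar g_j^2d\mu_0\to0$ and $\int\bar g_j^2d\mu_1\to1$. Convergence in probability together with convergence of norms gives $\bar g_j\to1$ in $L^2(\mu_1)$. Thus $\bar g_j\to y$ in $L^2(\mu+\mu')$, which is (3). Conversely, $J_\lambda(g)\to\alpha$ along any sequence with $\bar g\to y$ in this space. So (3) implies $\alpha^*\le\alpha$.

- **Statement 2.** By Statement 1, no compatible prior exceeds $\alpha^*=\alpha$. Any smaller positive prior is obtained by moving a fraction of $\alpha\mu_1$ to copies of the positive kernels that are declared negative. The sequence $g_j$ can be chosen from $(f,f_1')$ alone, and for bounded $h$,
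$$\mathbb E_f[g_j(X_1)h(X_2)]\to\int y\bar h\,d\mu=\alpha\,\mathbb E_{f_1}h(X_2).$$
This determines the marginal of $f_1$, and subtraction gives that of $f_0$.

- **Statement 3.** Let $u$ belong to both affine hulls, so that $\int u=1$. Let $\gamma_i$ and $r_i$ be the weights of $\mu_1$ and $\mu'$, and choose $\rho>0$ with $r_i>\rho\alpha\gamma_i$ for all $i$. By Lemma 1 (Appendix), for small $|t|$ each of
$$U_1=\alpha f_1+t\,u\otimes u,\qquad U_0=(1-\alpha)f_0-t\,u\otimes u,\qquad U'=(f_1'-\rho\alpha f_1)-\rho t\,u\otimes u$$
is a positive combination of replicated kernels. Declare the kernels of $U_1$ and $U'$ positive and those of $U_0$ negative. Since $f=U_1+U_0$ and $f_1'=\rho U_1+U'$, this is a model for $(f,f_1')$. Its prior is $\int U_1=\alpha+t$. □

## Estimation Algorithm

We observe independent i.i.d. samples of $n$ labeled positives and $N\ge n$ unlabeled examples, with empirical means $\hat{\mathbb E}'$ and $\hat{\mathbb E}$. We use two views of each labeled example. If $b>4$, we keep only views $1,2,3$ and $b$ of the unlabeled examples, so we may assume $b\le4$.

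A fixed *dictionary* maps each view $X_v$ to a feature vector $\Psi_v\in[-1,1]^D$ whose first coordinate is $1$. Let $m_v(z)=\mathbb E[\Psi_v\mid Z=z]$ and $e=(1,0,\dots,0)$. Our targets are $\alpha$ and
$$\theta=\mathbb E_f[Y\Psi_b]=\alpha\,\mathbb E_{f_1}\Psi_b .$$
The first coordinate of $\theta$ is $\alpha$. If a binary classifier is one of the features, then $\theta$ and the unlabeled distribution give its true confusion matrix.

We need quantitative assumptions, with constants $\Gamma,B,\kappa\ge1$ and a tolerance $\eta\ge0$.

- **(A1) Bounded bias.** $\mu_1\le\Gamma\mu'$. For finite mixtures this reads $\gamma_i\le\Gamma r_i$.
- **(A2) Bounded affine irreducibility.** For each $v\le\min(b,3)$ there is an unknown $w_v^*$ with
$$\|w_v^*\|_1\le B,\qquad \int|\langle w_v^*,m_v\rangle-y|\,d(\mu+\mu')\le\eta.$$
We call (A2) *exact* if it holds with $\eta=0$. The model is *anchored* if, in addition, $\langle w_1^*,\Psi_1\rangle\ge0$, as in (2).
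- **(A3) Matching.** Each coordinate of $m_1$ equals $\langle t,m_2\rangle$ $\mu'$-almost everywhere for some $t$ with $\|t\|_1\le\kappa$. The same holds with the two views exchanged.

For replicated views we use one dictionary for all views, and (A3) then holds automatically with $\kappa=1$.

The estimator rests on two observations. First, two labeled views bound the mean square of $1-\langle w,m_v\rangle$ over the labeled kernels. A bound on a mean square survives reweighting by $\Gamma$, although turning it into a bound on a mean costs a square root. Second, the true label satisfies $1-y=(1-y)^2$. A third unlabeled view lets us enforce this identity, which ties the mean to the mean square and removes the square root.

Put $L=B+1$, $Q_1=\mathbb E_{f_1'}[\Psi_1\Psi_2^\top]$ and $Q_2=Q_1^\top$, and let $\hat Q_v$ be their empirical versions. For $v=1,2$, the first observation gives the polytopes
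$$F_v=\{w:\ \|w\|_1\le B,\ \|(e-w)^\top\hat Q_v\|_\infty\le2L\eta\}.$$
These constraints are of the kind used in the Dantzig selector (Candès and Tao 2007).

The second observation is quadratic in $w$. We make it convex by a semidefinite lift, as in sum-of-squares estimation (Hopkins and Li 2018). Let $\mathcal C$ be the set of positive semidefinite $2D\times2D$ matrices $C$ whose $D\times D$ blocks $C_{uv}$ each have entrywise $\ell_1$ norm at most $L^2$, and which satisfy
$$\sum_{k=1}^D\big\|\text{row }k\text{ of }C_{vv}\hat Q_v\big\|_\infty\le2L^2\eta,\qquad v=1,2.$$
For $H$ equal to $1$ or to a coordinate of $\Psi_4$, let $F_v(H)$ be the set of $w$ with $\|w\|_1\le B$ for which some $C\in\mathcal C$ satisfies
$$\Big\|\hat{\mathbb E}\big[\big(\langle e-w,\Psi_v\rangle-\Psi_1^\top C_{12}\Psi_2\big)H\,\Psi_3\big]\Big\|_\infty\le3L^2\eta.\tag{5}$$
Finally, define
$$V(H;G_1,G_2)=\min_{w_1\in G_1}\max_{w_2\in G_2}\hat{\mathbb E}\big[\langle w_1,\Psi_1\rangle\langle w_2,\Psi_2\rangle H\big].$$

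**Algorithm 1** Estimation of $\alpha$ and $\theta$ with unknown kernels.

*Require:* the two samples, $B$ and $\eta$. If a required set is empty, return zero.

1. If $b=1$, return $\hat\alpha=\min_{w\in F_1}\hat{\mathbb E}|\langle w,\Psi_1\rangle|$.
2. If $b=2$, return $\hat\alpha=V(1;F_1,F_2)$. For replicated views, also return $\hat\theta=\hat{\mathbb E}[\langle\hat w,\Psi_1\rangle\Psi_2]$, where $\hat w$ attains the minimum in $V(1;F_1,F_1)$.
3. If $b=3$, return $\hat\alpha=V(1;F_1(1),F_2(1))$ and $\hat\theta_k=V(\Psi_{3,k};F_1,F_2)$.
4. If $b=4$, return $\hat\theta_k=V(\Psi_{4,k};F_1(\Psi_{4,k}),F_2(\Psi_{4,k}))$ and $\hat\alpha=\hat\theta_1$.

Each step is a convex problem of size polynomial in $D$ and the sample sizes. It is a linear program when only the sets $F_v$ occur, and a bilinear game with semidefinite constraints otherwise. The algorithm does not use $\Gamma$, $\kappa$ or the number of kernels.

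**Theorem 2.** *Let $\delta\in(0,1)$ and $\eta\ge\sqrt{2\log(8D^4/\delta)/n}$. Assume (A1)–(A3) and $\Gamma\eta\le1$. With probability at least $1-\delta$, Algorithm 1 satisfies the following bounds, with constants that depend only on $B$ and $\kappa$.*

1. *If $b=1$ and the model is anchored, $|\hat\alpha-\alpha|=O((\Gamma\eta)^{1/2})$.*
2. *If $b=2$, $|\hat\alpha-\alpha|=O((\Gamma\eta)^{1/2})$. If the views are also replicated, $\|\hat\theta-\theta\|_\infty=O((\Gamma\eta)^{1/4})$.*
3. *If $b=3$, $|\hat\alpha-\alpha|=O(\Gamma\eta)$ and $\|\hat\theta-\theta\|_\infty=O((\Gamma\eta)^{1/2})$.*
4. *If $b\ge4$, both errors are $O(\Gamma\eta)$.*

*Proof.* The arrays $Q_1$ and $\mathbb E_f[\Psi_1\otimes\cdots\otimes\Psi_b]$ have at most $2D^4$ entries in total. By Hoeffding's inequality, all of them are estimated within $\eta$ with probability at least $1-\delta/2$. We work on this event. It also controls moments that involve fewer views, because the first feature is constant.

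Write $u_v^*=\langle w_v^*,m_v\rangle$ and $h=\mathbb E[H\mid Z]$, so $|h|\le1$. Wherever $H$ occurs, it is constant or belongs to a view that occurs in no other factor. Conditional expectations given $Z$ therefore factorize.

**Step 1: the value of the game.** Suppose that, for $v=1,2$, the set $G_v$ lies in the $\ell_1$ ball of radius $B$, contains $w_v^*$, and satisfies
$$\Big|\int y\,h\,(1-\langle w,m_v\rangle)\,d\mu\Big|\le r\qquad\text{for all }w\in G_v.\tag{6}$$
For $w_2\in G_2$, the payoff at $(w_1^*,w_2)$ is within $B^2\eta$ of $\int u_1^*\langle w_2,m_2\rangle h\,d\mu$. By (A2), this is within $B\eta$ of $\int y\langle w_2,m_2\rangle h\,d\mu$. By (6), that is within $r$ of $\int yh\,d\mu$. The same holds at $(w_1,w_2^*)$ for every $w_1\in G_1$.

The value of the game is at most the largest payoff of the first kind and at least the smallest payoff of the second kind. Hence
$$\Big|V(H;G_1,G_2)-\int yh\,d\mu\Big|\le r+BL\eta.\tag{7}$$

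**Step 2: the sets $F_v$.** We treat $v=1$; the other case is symmetric. We have $(e-w_1^*)^\top Q_1=\int(1-u_1^*)m_2^\top d\mu'$, which has sup norm at most $\eta$. Replacing $Q_1$ by $\hat Q_1$ adds at most $L\eta$, so $w_1^*\in F_1$.

Now let $w\in F_1$ and $c=e-w$. Then $\|c^\top Q_1\|_\infty\le3L\eta$. By (A3), $\langle c,m_1\rangle=\langle t,m_2\rangle$ $\mu'$-almost everywhere for some $t$ with $\|t\|_1\le\kappa L$. Therefore
$$\int\langle c,m_1\rangle^2d\mu'=c^\top Q_1t\le3\kappa L^2\eta.$$
Since $y\,d\mu\le\Gamma\,d\mu'$, the Cauchy–Schwarz inequality gives (6) with
$$r=r_1:=L\sqrt{3\kappa\Gamma\eta}.$$

**Step 3: the sets $F_v(H)$ contain $w_v^*$.** Let $c^*\in\mathbb R^{2D}$ stack $e-w_1^*$ and $e-w_2^*$, and take $C=c^*c^{*\top}$. Since $w_v^*\in F_v$ and $\|e-w_v^*\|_1\le L$, we have $C\in\mathcal C$.

For $v=1$ and $w=w_1^*$, the population version of the vector in (5) is $\int(1-u_1^*)u_2^*\,h\,m_3\,d\mu$. The identity
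$$(1-u_1^*)u_2^*=(y-u_1^*)u_2^*+(1-y)(u_2^*-y)$$
and (A2) bound its sup norm by $L\eta$. Sampling adds at most $(L+L^2)\eta$, so (5) holds. The case $v=2$ is symmetric.

**Step 4: the sets $F_v(H)$ satisfy (6) without a square root.** Take any $C\in\mathcal C$ and put $q_{uv}=m_u^\top C_{uv}m_v$. By (A3), write $m_{1,k}=\langle t_k,m_2\rangle$ with $\|t_k\|_1\le\kappa$. Then
$$\int q_{11}\,d\mu'=\sum_k(\text{row }k\text{ of }C_{11}Q_1)\,t_k\le\kappa\,(2L^2\eta+L^2\eta).$$
The same bound holds for $q_{22}$. Positive semidefiniteness gives $2|q_{12}|\le q_{11}+q_{22}$ pointwise. By (A1),
$$\int y\,|q_{12}|\,d\mu\le3\kappa\Gamma L^2\eta.\tag{8}$$

Let $w\in F_v(H)$, let $C$ witness (5), and put $s=1-\langle w,m_v\rangle-q_{12}$. Then $|s|\le2L^2$, and (5) gives $\|\int s\,h\,m_3\,d\mu\|_\infty\le5L^2\eta$. Taking the inner product with $w_3^*$ and replacing $u_3^*$ by $y$ yields
$$\Big|\int y\,h\,s\,d\mu\Big|\le5BL^2\eta+2L^2\eta\le5L^3\eta.$$
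Adding (8) proves (6) with
$$r=r_2:=3\kappa\Gamma L^2\eta+5L^3\eta.$$

The integral $\int yh\,d\mu$ equals $\alpha$ for $H=1$ and $\theta_k$ for $H=\Psi_{b,k}$. So (7), with $r_1$ or $r_2$, proves Statements 3 and 4 and the first part of Statement 2.

**Step 5: moments from two replicates.** Here $m_1=m_2$ and we may take $w_2^*=w_1^*$, so (7) applies with $G_1=G_2=F_1$. Let $u=\langle\hat w,m_1\rangle$. The maximizing player may also choose $\hat w$, which gives
$$\int u^2d\mu\le V(1;F_1,F_1)+B^2\eta\le\alpha+r_1+O(\eta).$$
By (6), $\int yu\,d\mu\ge\alpha-r_1$. Hence $\int(u-y)^2d\mu\le3r_1+O(\eta)$. Since $\|\hat\theta-\theta\|_\infty\le B\eta+\|u-y\|_{L^2(\mu)}$, Statement 2 follows.

**Step 6: one view and an anchor.** Nonnegativity gives $\hat\alpha\le\hat{\mathbb E}\langle w_1^*,\Psi_1\rangle\le\alpha+L\eta$. For every $w\in F_1$, Step 2 gives
$$\mathbb E_f|\langle w,\Psi_1\rangle|\ge\mathbb E_f[Y\langle w,\Psi_1\rangle]\ge\alpha-r_1.$$
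We use the standard Rademacher bound for an $\ell_1$ ball composed with a 1-Lipschitz function (Mohri, Rostamizadeh, and Talwalkar 2018). With probability at least $1-\delta/2$,
$$\sup_{\|w\|_1\le B}(\mathbb E_f-\hat{\mathbb E})|\langle w,\Psi_1\rangle|\le2B\sqrt{\frac{2\log(2D)}{N}}+B\sqrt{\frac{\log(2/\delta)}{2N}}\le3B\eta.$$
Thus $\hat\alpha\ge\alpha-r_1-3B\eta$, which proves Statement 1. □

### Behavior at a Fixed Model

For the prior, the square root is the cost of uniformity over models. Project $\alpha\,d\mu_1/d\mu'$ in $L^2(\mu')$ onto the span of the coordinates of $m_1$. By (A3), the projection equals $\langle t,m_2\rangle$ for some $t$. For $w\in F_1$ and $c=e-w$,
$$\Big|\int y\langle c,m_1\rangle\,d\mu\Big|=|c^\top Q_1t|\le3L\|t\|_1\eta,$$
and likewise for $F_2$. The prior estimates in Statements 1 and 2 therefore have error $O(\eta)$ at each fixed model, with a constant that depends on the model. The next section shows that this constant cannot be bounded uniformly.

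## Lower Bounds

Fix a view space and a dictionary of size $D$, and consider all replicated models that satisfy (A1) and exact (A2). Take the infimum of the radii $r$ for which some estimator has error at most $r$ with probability at least $9/10$ under every such model. The *minimax error* is the supremum of this quantity over view spaces and dictionaries of size $D$. The anchored version restricts attention to anchored models.

**Theorem 3.** *Let $B\ge20$, $\Gamma\ge16$, $D\ge4$ and $N\ge n\ge1$. Put $\varepsilon=\min\{1,\Gamma\sqrt{\log D/n}\}$.*

1. *For every $a\ge2$ and $b\ge1$, the minimax errors have the orders shown in Table 1, with constants that depend only on $a$ and $B$.*
2. *For $a=1$ and every $b$, the minimax error for $\alpha$ is at least $1/8$, even with an anchor.*

*The lower bounds hold even if $f$ is known exactly.*

The proof uses moment matching, as is usual for mixtures (Heinrich and Kahn 2018). All the hard instances are built from one family of kernels.

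For $z\in[-2,3]^3$, let $P_z$ be the law of $\xi\in\{1,2,3,4\}$ given by
$$P_z(l)=(z_l+o_l)/20\quad(l=1,2,3),\qquad o=(2,2,3),$$
with the remaining mass on $4$. The feature $\psi_l(\xi)=\mathbb 1\{\xi=l\}-o_l/20$ has mean $z_l/20$. If every point used has $z_1,z_2\ge0$, we take $o=(0,0,3)$ instead, which makes $\psi_1$ and $\psi_2$ nonnegative. Since $P_z$ is affine in $z$, the mixture $\int P_z^{\otimes b}d\nu$ depends only on the moments of $\nu$ of total degree at most $b$.

Call finitely supported probability measures $\nu_1,\nu_2$ on $[-2,3]^3$ a *$(b,\tau)$-pair* if their moments agree up to total degree $b$ and, for $k=1,2$:

- under $\nu_k$ we have $z_k\in\{0,1\}$, and $\alpha_k:=\nu_k(z_k=1)\in[1/2,1)$;
- the atoms of $\nu_k$ with $z_k=1$ satisfy $|1-z_{3-k}|\le1$, and $\int_{z_k=1}(1-z_{3-k})^2d\nu_k\le\tau$.

The two *gaps* of the pair are
$$\Delta_\alpha=|\alpha_1-\alpha_2|,\qquad\Delta_\theta=\Big|\int z_1z_3\,d\nu_1-\int z_2z_3\,d\nu_2\Big|.$$
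Lemma 2 (Appendix) shows that a $(b,\tau)$-pair with $\tau\le c_a\varepsilon$ forces errors of order $\Delta_\alpha$ and $\Delta_\theta$.

*Proof of Theorem 3.* The upper bounds follow from Theorem 2 with $\delta=1/10$ and $\eta=\sqrt{2\log(80D^4)/n}$. When $\Gamma\eta>1$, or when the table entry is $1$, the zero estimator suffices.

For the lower bounds, let $\tau=\min(c_a,1/8)\,\varepsilon$. Any lower bound for $\alpha$ also applies to $\theta$, because $\theta_1=\alpha$.

- **Order $\varepsilon$ for $\alpha$, for every $b$.** Take
$$\nu_1=\nu_2=\tfrac12\delta_{(1,1,0)}+\tau\delta_{(1,0,0)}+(\tfrac12-\tau)\delta_{(0,0,0)}.$$
This is a $(b,\tau)$-pair with nonnegative atoms and $\Delta_\alpha=\tau$.

- **Order $\varepsilon^{1/2}$ for $\alpha$, for $b\le2$.** Put
$$t=\sqrt{\tau/8},\qquad\alpha_k=\tfrac12+kt,\qquad u_k=1+\frac{k}{2\alpha_k(3-k)}\in[1,3].$$
Set $z_3=0$. In the coordinates $(z_k,z_{3-k})$, let $\nu_k$ put mass $\alpha_k$ at $(1,1/(2\alpha_k))$, mass $(3-k)t/u_k$ at $(0,u_k)$, and the rest at the origin. This is possible because $t\le1/8$. Under $\nu_k$,
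$$\mathbb Ez_k=\mathbb Ez_k^2=\alpha_k,\qquad\mathbb Ez_1z_2=\tfrac12,\qquad\mathbb Ez_{3-k}=\alpha_{3-k},$$
$$\mathbb Ez_{3-k}^2=\frac1{4\alpha_k}+(3-k)t+\frac{kt}{2\alpha_k}=\alpha_{3-k}.$$
So the moments agree up to degree two. Also $\alpha_k(1-1/(2\alpha_k))^2=(kt)^2/\alpha_k\le\tau$. The atoms are nonnegative and $\Delta_\alpha=\sqrt{\tau/8}$.

- **Order $\varepsilon^{1/4}$ for $\theta$, for $b=2$.** Put $t=\sqrt\tau$ and $s=\sqrt{2t(1-t)}$, and let
$$\nu_1=\tfrac12\delta_{(1,\,1-t,\,s/2)}+\tfrac14\sum_{\pm}\delta_{(0,\ t\pm s,\ -s/2\mp(1-t))}.$$
Let $\nu_2$ be its image under $\pi(z)=(z_2,z_1,-z_3)$. Under $\nu_1$,
$$\mathbb Ez_1=\mathbb Ez_2=\mathbb Ez_1^2=\mathbb Ez_2^2=\tfrac12,\qquad\mathbb Ez_3=0,\qquad\mathbb Ez_1z_3=-\mathbb Ez_2z_3=s/4.$$
Hence $\pi$ preserves the moments up to degree two. The integral in the definition of a pair is $t^2/2\le\tau$, and $\Delta_\theta=s/2\ge\tau^{1/4}/2$.

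- **Order $\varepsilon^{1/2}$ for $\theta$, for $b=3$.** Put $t=\arcsin\sqrt\tau$, and let $(\sigma_1,\sigma_2)$ be uniform on $\{-1,1\}^2$. Let $\nu_1$ be the law of
$$z=\Big(\frac{1+\sigma_1}2,\ \frac{1+\sigma_1\cos2t+\sigma_2\sin2t}2,\ \sigma_1\sin t-\sigma_2\cos t\Big),$$
and let $\nu_2$ be its image under $\pi$. Reflecting $(\sigma_1,\sigma_2)$ in the line at angle $t$ changes $z$ to $\pi(z)$. The reflection preserves moments up to degree three, because the odd moments vanish and the covariance is the identity. On $\sigma_1=1$ we have $1-z_2=\sin t\,(\sin t-\sigma_2\cos t)$. This has absolute value at most $1$, and the required integral is $\tau/2$. Finally, $\Delta_\theta=\sin t=\sqrt\tau$.

- **Order $1$ for $b=1$ without an anchor.** Use the dictionary $(1,\psi_1,\psi_2,\psi_3)$, padded with zeros, with $o=(2,2,3)$. Let $\mu_1=\mu'=\delta_{(1,0,0)}$. One model has $\alpha=3/4$ and $\mu_0=\delta_{(0,0,0)}$. The other has $\alpha=7/8$ and $\mu_0=\delta_{(-1,0,0)}$. Both have $f=P_{(3/4,0,0)}$. They satisfy exact (A2) with $20\psi_1$ and $\tfrac12+10\psi_1$, respectively.

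- **Statement 2.** Use the same dictionary with $o=(0,0,3)$, and let
$$\mu=\tfrac12\delta_{(1,1,0)}+\tfrac14\delta_{(1,0,0)}+\tfrac14\delta_{(0,0,0)}.$$
In one model, $y=z_1$ and $\mu'$ is uniform on $(1,0,0),(1,1,0),(1,2,0)$. In the other, $y=z_2$ and $\mu'=\delta_{(1,1,0)}$. Both models are anchored and satisfy (A1). In both, a single labeled view has law $P_{(1,1,0)}$. Their priors are $3/4$ and $1/2$. □

### The Role of the Assumptions

*Matching cannot simply be dropped.* In the first model of Statement 2, give labeled examples $b$ views, and let each view use its own independent draw from the three points. The kernel index is now a $b$-tuple. Exact (A2) still holds, and (A1) holds with $\Gamma=3^b$. The labeled law is $P_{(1,1,0)}^{\otimes b}$, so the two models remain indistinguishable.

*Disjoint supports do not improve the rates when the kernels are unknown.* Each hard model has finitely many kernels. Give every kernel its own $T$ independent uniform points of $[0,1]$, and append to each view a tag drawn uniformly from them. The supports are then almost surely disjoint, so all three assumptions of Jain et al. (2020) hold. Averaged over the choice of points, the observed tags can be coupled with independent uniform variables unless some point is drawn twice. That event has probability at most $(an+bN)^2/T$. For finite $N$ and large $T$, the lower bounds therefore persist.

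## Conclusions and Future Work

With conditionally independent views, mixing bias can be corrected without finding the kernels or a partition. For replicated views under (A1) and exact (A2), Table 1 gives the cost up to constants. Two views of each labeled positive are necessary. Given these, the uniform root-$n$ rate takes exactly three unlabeled views for the prior and exactly four for the unbiased feature moments.

We have not determined the optimal dependence on $B$ and $\kappa$, or the rates when $N<n$. The lower bounds concern worst-case dictionaries and use a number of kernels that grows with $D$, so particular problems may be easier. The effect of small dependence between views, and the empirical performance of Algorithm 1, remain to be studied.

## Appendix

**Lemma 1.** *Let $p_1,\dots,p_K$ be densities bounded by constant multiples of one another. Let $\beta_i>0$, and let $u\ne0$ lie in the span of the $p_i$. For all sufficiently small $|t|$, the function $\sum_i\beta_i\,p_i\otimes p_i+t\,u\otimes u$ is a positive combination of $K$ products $p\otimes p$ of densities.*

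*Proof.* Write $u=\sum_ic_i\sqrt{\beta_i}\,p_i$ and set $q_i=\sqrt{\beta_i}\,p_i+sc_iu$. Then
$$\sum_iq_i\otimes q_i=\sum_i\beta_i\,p_i\otimes p_i+(2s+s^2\|c\|_2^2)\,u\otimes u.$$
For small $|t|$, the equation $2s+s^2\|c\|_2^2=t$ has a solution $s=O(|t|)$. Since $|u|$ is bounded by a multiple of each $p_i$, every $q_i$ is then nonnegative and nonzero. Normalizing the $q_i$ proves the claim. □

**Lemma 2.** *For each $a$ there is $c_a>0$ such that the following holds under the conditions of Theorem 3. If a $(b,\tau)$-pair exists with $\tau\le c_a\varepsilon$, then the minimax errors for $\alpha$ and $\theta$ are at least $\Delta_\alpha/6$ and $\Delta_\theta/120$, even when $f$ is known. If all atoms have $z_1,z_2\ge0$, the same holds for anchored models.*

*Proof.* We build two families of models with a common unlabeled distribution. We then compare their labeled distributions by the $\chi^2$ method for mixtures (Ingster and Suslina 2003).

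**Labeled weights.** Let $\mathcal Z_i$ be the set of atoms of $\nu_i$ with $z_i=1$. For $z\in\mathcal Z_i$, put $\bar z=(1,1,z_3)$ and $\tilde z=2\bar z-z$. Both have $i$th coordinate $1$, and their first two coordinates lie in $[0,2]$. Define
$$\lambda=\frac12\sum_{i=1}^2\sum_{z\in\mathcal Z_i}\frac{\nu_i(z)}{\alpha_i}\,\delta_{\bar z},\qquad\omega_i=\frac2\Gamma\sum_{z\in\mathcal Z_i}\nu_i(z)\,(\delta_z+\delta_{\tilde z}-2\delta_{\bar z}).$$
Let $s\in\{1,2\}$. For each $z\in\mathcal Z_i$, the measure $s\omega_i$ removes at most $8\nu_i(z)/\Gamma\le\nu_i(z)/2$ from $\bar z$. This is no more than $z$ contributes to $\lambda$. So $\lambda+s\omega_i$ is a probability measure on $\{z_i=1\}$, and
$$\lambda+s\omega_i\ge\frac2\Gamma\,\nu_i|_{\mathcal Z_i}.\tag{9}$$
The same count gives
$$\lambda+\tfrac23(\omega_1+\omega_2)\ge\tfrac23\lambda.\tag{10}$$

**Models.** Let $M=\lfloor D/2\rfloor-1\ge1$. The kernel index is $(W,z)$, where $W$ is uniform on $\{1,2,3\}^M$ in both samples. Each view is $(W,\xi)$, with $\xi\sim P_z$ independently across views. For $k\in\{1,2\}$ and $j\le M$, define the following functions of $W$:
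$$(i,s)=\begin{cases}(k,1)&\text{if }W_j\ne3,\\(3-k,2)&\text{if }W_j=3.\end{cases}$$
In model $(k,j)$, given $W$, unlabeled examples have $z\sim\nu_i$, labeled examples have $z\sim\lambda+s\omega_i$, and the class is $y=z_i$.

The dictionary consists of $1$, $\psi_3(\xi)$ and the $2M$ functions $\psi_{i(W)}(\xi)$, one for each $(k,j)$. We pad it with zeros if necessary.

The function $20\psi_{i(W)}(\xi)$ has conditional mean $y$, so exact (A2) holds. It is an anchor when $o_1=o_2=0$. The prior is $(2\alpha_k+\alpha_{3-k})/3\ge1/2$, so (9) gives (A1). Moment matching makes $f$ the same in all $2M$ models.

The prior and the $\psi_3$-coordinate of $\theta$ do not depend on $j$. Between $k=1$ and $k=2$ they differ by $\Delta_\alpha/3$ and $\Delta_\theta/60$, respectively.

**Distance between the families.** On $\{1,2,3,4\}^a$, define
$$R=\int P_z^{\otimes a}d\lambda,\qquad S_i=\int P_z^{\otimes a}d\omega_i,\qquad R_0=R+\tfrac23(S_1+S_2).$$
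Each $P_{\bar z}$ gives mass at least $1/20$ to every outcome. By (10), $R_0$ is a probability distribution with $R_0\ge\frac23\,20^{-a}$ pointwise.

For $z\in\mathcal Z_i$, expand $\frac12(P_z^{\otimes a}+P_{\tilde z}^{\otimes a})-P_{\bar z}^{\otimes a}$ in powers of $1-z_{3-i}$. The constant and odd terms cancel, and the remainder is at most $2^a(1-z_{3-i})^2$ in absolute value at each outcome. Hence $|S_i|\le4\cdot2^a\tau/\Gamma$ pointwise.

As the reference law for a labeled example, take $W$ uniform and, independently, $(\xi_1,\dots,\xi_a)\sim R_0$. In model $(k,j)$, the law of $(\xi_1,\dots,\xi_a)$ given $W$ is $R+sS_i$. The likelihood ratio to the reference law is therefore
$$1+\zeta(W_j)\,\frac{S_k-2S_{3-k}}{3R_0},\qquad\zeta(1)=\zeta(2)=1,\quad\zeta(3)=-2.$$
The perturbation is at most $\rho=12\cdot40^a\tau/\Gamma$ in absolute value. Under the reference law, the perturbations have mean zero and are orthogonal for different $j$, because the $\zeta(W_j)$ are independent and centered.

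For each $k$, average the law of the whole labeled sample over $j$. By orthogonality, its $\chi^2$ divergence from the $n$-fold reference law is at most
$$\frac{(1+\rho^2)^n-1}{M}\le\frac{e^{n\rho^2}-1}{M}.$$
For $D\ge4$, $\log(1+M/4)$ is at least an absolute constant times $\log D$. So if $c_a$ is small enough, then $n\rho^2\le\log(1+M/4)$ and the divergence is at most $1/4$.

Each average is then within total variation distance $1/4$ of the reference law, and the two averages are within $1/2$ of each other. Every test of $k=1$ against $k=2$ thus errs with probability at least $1/4$ in some model. An estimate whose error is less than half the difference between the two target values would decide $k$ correctly. Since $1/4>1/10$, the bounds $\Delta_\alpha/6$ and $\Delta_\theta/120$ follow. □

## References

Alabdulmohsin, I.; Chiou, N.; D'Amour, A.; et al. 2023. Adapting to latent subgroup shifts via concepts and proxies. In *AISTATS*.

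Allman, E. S.; Matias, C.; and Rhodes, J. A. 2009. Identifiability of parameters in latent structure models with many observed variables. *Ann Stat* 37.

Anandkumar, A.; Ge, R.; Hsu, D.; Kakade, S. M.; and Telgarsky, M. 2014. Tensor decompositions for learning latent variable models. *J Mach Learn Res* 15.

Anderson, W. N., and Trapp, G. E. 1975. Shorted operators II. *SIAM J Appl Math* 28.

Bekker, J.; Robberechts, P.; and Davis, J. 2019. Beyond the selected completely at random assumption for learning from positive and unlabeled data. In *ECML PKDD*.

Blanchard, G.; Lee, G.; and Scott, C. 2010. Semi-supervised novelty detection. *J Mach Learn Res* 11.

Candès, E., and Tao, T. 2007. The Dantzig selector: statistical estimation when p is much larger than n. *Ann Stat* 35.

Garg, S.; Balakrishnan, S.; and Lipton, Z. C. 2022. Domain adaptation under open set label shift. In *NeurIPS*.

Gerych, W.; Hartvigsen, T.; Buquicchio, L.; Agu, E.; and Rundensteiner, E. 2022. Recovering the propensity score from biased positive unlabeled data. In *AAAI*.

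Heinrich, P., and Kahn, J. 2018. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann Stat* 46.

Hirose, Y.; Narahara, A.; and Kanamori, T. 2026. Mixture proportion estimation and weakly-supervised kernel test for conditional independence. In *AISTATS*. arXiv:2604.07191.

Hopkins, S. B., and Li, J. 2018. Mixture models, robustness, and sum of squares proofs. In *STOC*.

Hu, Y. 2008. Identification and estimation of nonlinear models with misclassification error using instrumental variables: a general solution. *J Econometrics* 144.

Hu, Y., and Schennach, S. M. 2008. Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Ingster, Y. I., and Suslina, I. A. 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jain, S.; Delano, J. D.; Sharma, H.; and Radivojac, P. 2020. Class prior estimation with biased positives and unlabeled examples. In *AAAI*.

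Jain, S.; White, M.; Trosset, M. W.; and Radivojac, P. 2016. Nonparametric semi-supervised learning of class proportions. arXiv:1601.01944.

Kanamori, T.; Hirose, Y.; and Yamamoto, S. 2026. Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.

Kumar, P., and Lambert, C. G. 2023. Positive unlabeled learning selected not at random (PULSNAR): class proportion estimation when the SCAR assumption does not hold. arXiv:2303.08269.

Liu, S.; Yeh, C.-K.; Zhang, X.; Tian, Q.; and Li, P. 2025. Positive and unlabeled data: model, estimation, inference, and classification. *J Am Stat Assoc*.

Miao, W.; Geng, Z.; and Tchetgen Tchetgen, E. J. 2018. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Mohri, M.; Rostamizadeh, A.; and Talwalkar, A. 2018. *Foundations of Machine Learning*, 2nd edition. MIT Press.

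Ritchie, A.; Vandermeulen, R. A.; and Scott, C. 2020. Consistent estimation of identifiable nonparametric mixture models from grouped observations. In *NeurIPS*.

Sanderson, T., and Scott, C. 2014. Class proportion estimation with application to multiclass anomaly rejection. In *AISTATS*.

Scott, C. 2015. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. In *AISTATS*.
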